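# Robust auction design under multiple priors with many buyers: structure, approximation and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sale of one good by an ambiguity averse seller to buyers whose valuations in $\{1,\dots,m\}$ are drawn independently from one of $k$ priors. Truthful bidding must be a Bayes–Nash equilibrium under every prior. Koçyiğit, Bayrak and Pınar found the optimal auction for two buyers and two priors under two monotonicity assumptions. We treat any number $n$ of buyers and any $k$. Under weaker monotonicity assumptions, a second price auction with random reserves depending on the rival bids is optimal. Without such assumptions, we give a randomized mechanism that is exactly incentive compatible under every prior, earns a $1-\varepsilon$ fraction of the optimal worst case revenue, and runs in expected time polynomial in $n$, $m$, $k$, the bit length of the priors and $1/\varepsilon$. For fixed $k$, a mechanism with these guarantees can be computed deterministically in polynomial time. Computing the optimal revenue exactly is #P-hard, even for two priors that satisfy the original assumptions.

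**Keywords** Optimal auction design · Multiple priors · Ambiguity · Linear programming · Approximation scheme · #P-hardness

## 1 Introduction

The most profitable way to auction a good depends on the distribution of the buyers' valuations. A seller often has several plausible distributions and no basis for weighting them. She may then look for rules that induce truthful bidding under each distribution and make her lowest expected revenue as large as possible.

Koçyiğit, Bayrak and Pınar (2018), henceforth KBP, formulated this problem as a linear program. Their main result, Theorem 6, shows that a greedy algorithm finds the optimal auction under four restrictions. There are two buyers, there are two priors, hazard rates are monotone, and the product of probability and virtual valuation is non-decreasing in the type. In general their program has exponential size. They also observe that the usual reduction to expected allocations through Border's theorem fails with several priors.

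In this paper we determine what can be achieved when the four restrictions are removed. Sect. 2 reviews related work. Sect. 3 formulates the problem and derives optimal mechanisms. Sect. 4 gives approximation schemes, Sect. 5 proves hardness, and Sect. 6 concludes.

Our contributions, for $n$ buyers, types $1,\dots,m$ and $k$ priors of full support, are the following.

1. Under a condition weaker than the monotonicity assumptions of KBP, and for all $n$ and $k$, a second price auction with random reserves is optimal. Each buyer's reserve is a monopoly price for a least favorable mixture of the priors, updated by the rival bids (Theorem 1).
2. For arbitrary priors, a lottery over at most $km$ score rules is optimal. It can be computed in time polynomial in the input size and the number of distinct likelihood ratio vectors (Theorem 2).
3. For arbitrary priors, a randomized mechanism achieves a $1-\varepsilon$ fraction of the optimum in expected time polynomial in the input size, including $n$ and $k$, and in $1/\varepsilon$. The incentive constraints, which average over the seller's randomization, hold exactly (Theorem 3). For fixed $k$ there is a deterministic construction (Theorem 4).
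4. If only the restriction to two buyers is dropped from KBP's theorem, the optimal revenue becomes #P-hard to compute. Moreover, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in item 3 unless $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{BPP}$ (Theorem 5).

## 2 Literature review

Myerson (1981) solved the problem with one prior, and Vohra (2011) developed its linear programming treatment for discrete types. Ronen (2001) and Segal (2003) used prices inferred from rival bids when the seller has a single Bayesian belief. The reserves in Theorem 1 are of this kind. Our condition on the priors is in the spirit of the conditions of Quah and Strulovici (2012) for aggregating single crossing functions.

Robustly optimal auctions are known for several particular ambiguity sets. Koçyiğit et al. (2020) and Anunrojwong et al. (2022) consider, among others, sets defined by a support. Tang and Wang (2026) and Bachrach et al. (2026) consider information on order statistics. These results do not cover an arbitrary list of priors.

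Our algorithms build on methods developed for one prior. Cai et al. (2012) use the ellipsoid method to decompose mechanisms into virtual welfare maximizers, and Theorem 2 follows that plan. Bhalgat et al. (2013) combine multiplicative weights with sampling. Their mechanisms are approximately incentive compatible, and their running time depends polynomially on the inverse of the smallest probability. Chen et al. (2017) use multiplicative weights to reduce robust optimization to Bayesian optimization. The idea of repairing small errors by mixing in a strictly monotone rule comes from Hartline and Lucier (2010). Sect. 4 combines these ideas through an exact penalty that handles all priors at once. Feng et al. (2024) discretize likelihood ratios to approximate total variation distance, which is related to the rounding in Theorem 4.

Gopalan et al. (2015) showed that counting problems obstruct several extensions of Border's theorem. Bhattacharyya et al. (2023) proved that total variation distance between product distributions is #P-hard. Daskalakis et al. (2014) proved hardness for selling many goods, and we borrow their idea of reading a rank in a sorted list from an optimal mechanism. Our reduction has only one good and identically distributed buyers with monotone hazard rates.

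The closest work is Sect. 3 of KBP, whose model we keep. We do not treat their second model, in which the buyers are also ambiguity averse (see also Bose et al. 2006).

## 3 Auction design problem with many buyers and priors

### 3.1 Formulation

There are $n\ge2$ risk neutral buyers with types in $T=\{1,\dots,m\}$, where $m\ge2$. The types are drawn independently from one distribution $f$ in a nonempty set $\mathcal P$. Each $f\in\mathcal P$ has $f_i>0$ for all $i$, and $F$ is its distribution function. Unless stated otherwise, $\mathcal P$ is finite with $k$ elements.

In computational statements the priors are rational, and the *input size* $L$ is $n+m+k$ plus their total bit length.

For a list $u$ of types, let $\pi_f(u)=\prod_b f_{u_b}$. A buyer who reports $i$ against rival reports $s\in T^{n-1}$ wins with probability $a(i,s)$ and pays $p(i,s)$ in expectation. Both functions are symmetric in $s$. Symmetry is without loss, since the buyers can be relabeled at random. An *allocation rule* satisfies

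$$a\ge0,\qquad \sum_{b=1}^n a(t_b,t^{-b})\le1\quad\forall t\in T^n.$$

Put $A_f(i)=\sum_s\pi_f(s)a(i,s)$ and $P_f(i)=\sum_s\pi_f(s)p(i,s)$. The seller's problem is

$$V=\max_{a,p}\ \inf_{f\in\mathcal P}\ n\sum_i f_iP_f(i)\tag{1}$$

$$\text{s.t.}\quad iA_f(i)-P_f(i)\ge iA_f(j)-P_f(j)\qquad\forall i,j\in T,\ f\in\mathcal P,\tag{2}$$

$$iA_f(i)-P_f(i)\ge0\qquad\forall i\in T,\ f\in\mathcal P.\tag{3}$$

KBP omit the constant factor $n$. A mechanism satisfying (2) and (3) is *feasible*, and its objective value is its *guarantee*. An allocation rule is *monotone* if every $A_f$ is non-decreasing. Define

$$\nu_f(i)=i-\frac{1-F(i)}{f_i},\qquad w_f(i)=f_i\nu_f(i),$$

$$R_f(a)=n\sum_iw_f(i)A_f(i)=\sum_t\pi_f(t)\sum_b\nu_f(t_b)\,a(t_b,t^{-b}).\tag{4}$$

The following standard reduction, also used by KBP, holds for finite or infinite $\mathcal P$.

**Proposition 1** *A feasible mechanism has a monotone allocation rule $a$ and earns at most $R_f(a)$ under $f$. Conversely, a monotone rule with payments*

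$$p(i,s)=i\,a(i,s)-\sum_{j<i}a(j,s)\tag{5}$$

*is feasible and earns exactly $R_f(a)$ under every $f\in\mathcal P$.*

*Proof* Adding (2) for the pairs $(i,i+1)$ and $(i+1,i)$ gives monotonicity. The utilities $U_f(i)=iA_f(i)-P_f(i)$ satisfy $U_f(1)\ge0$ and $U_f(i+1)\ge U_f(i)+A_f(i)$. Hence $P_f(i)\le iA_f(i)-\sum_{j<i}A_f(j)$. Multiplying by $nf_i$ and summing gives the revenue bound.

Under (5) the payment bounds are equalities. Type $i$ obtains $(i-j)A_f(j)+\sum_{l<j}A_f(l)$ from report $j$. If $A_f$ is non-decreasing, this is largest at $j=i$, where it is nonnegative. □

Thus $V$ is the maximum of $\inf_fR_f(a)$ over the compact set of monotone rules. We have $1\le V\le m$, because the constant rule $1/n$ earns $1$ and $\nu_f\le m$.

The payments (5) can be implemented by charging the winner his bid and giving each buyer the rebate $\sum_{j<i}a(j,s)$. A truthful buyer then never has negative utility. As in KBP, net payments to buyers are allowed.

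### 3.2 Score rules

For $c\in\mathbb R^{\mathcal P\times T}$, define the *score*

$$S_c(i,s)=\sum_fc_f(i)\pi_f(s).$$

The *score rule* $a^c$ gives the good to a uniformly chosen buyer of highest score if that score is positive. Otherwise the seller keeps the good.

**Proposition 2** *The rule $a^c$ maximizes $\sum_{f,i}c_f(i)A_f(i)$ over all allocation rules.*

*Proof* We have

$$n\sum_{f,i}c_f(i)A_f(i)=\sum_t\sum_bS_c(t_b,t^{-b})\,a(t_b,t^{-b}),\tag{6}$$

and $a^c$ maximizes the inner sum for each $t$. □

### 3.3 The optimal mechanism for regular priors

**Assumption 1** (i) Every $\nu_f$ is non-decreasing. (ii) There are numbers $d_1,\dots,d_m>0$ such that $w_f(i)/d_i$ is non-decreasing in $i$ for every $f\in\mathcal P$.

The assumptions of KBP imply Assumption 1 with $d\equiv1$. The converse is false. For example, $f=(8,4,2,1,1)/16$ has $\nu_f=(0,1,2,3,5)$, and $w_f$ is not monotone. Yet every set of priors sufficiently close to $f$ satisfies Assumption 1 with $d=f$.

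Let $\kappa$ be the allocation rule of the second price auction. Thus $\kappa(i,s)=0$ if $i<\max s$, and otherwise $\kappa(i,s)=1/(1+|\{b:s_b=i\}|)$. A *reserve rule* has the form

$$a(i,s)=\kappa(i,s)\Pr[\rho(s)\le i],$$

where the law of the reserve $\rho(s)\in\{1,\dots,m+1\}$ depends symmetrically on $s$.

A reserve rule is non-decreasing in $i$ for each $s$. With payments (5), truthful bidding is therefore a dominant strategy. Also $0\le p(i,s)\le i\,a(i,s)$, so the payment can be collected from the winner alone, at a price no higher than his bid.

**Theorem 1** *Let Assumption 1 hold.*

*(a) For every allocation rule $a$ there is a reserve rule $a'$ with $R_f(a')\ge R_f(a)$ for all $f\in\mathcal P$. In particular, a reserve rule is optimal. Here $\mathcal P$ may be infinite.*

*(b) If $\mathcal P$ is finite, then*

$$V=\min_\lambda\sum_{t\in T^n}\Big(\sum_f\lambda_f\pi_f(t)\,\nu_f(\max t)\Big)^+,\tag{7}$$

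*where $\lambda$ ranges over probability vectors on $\mathcal P$. For each minimizer $\lambda$, there is an optimal reserve rule in which every value of $\rho(s)$ maximizes*

$$\sum_f\lambda_f\pi_f(s)\;r\,\big(1-F(r-1)\big)\quad\text{over } r\in T.\tag{8}$$

*Proof* (a) At each profile, keep the total probability of sale and divide it equally among the highest bidders. By (4) and Assumption 1(i), no $R_f$ decreases. We may therefore assume $a\le\kappa$.

Fix $s$. Define $a'(\cdot,s)$ by filling the capacities $\kappa(i,s)$ in the order $i=m,m-1,\dots$ until $\sum_id_ia'(i,s)=\sum_id_ia(i,s)$. For some $r\in T$ we then have $a'(i,s)=\kappa(i,s)$ when $i>r$, and $a'(i,s)=0$ when $i<r$. For every $f$,

$$\sum_iw_f(i)\big(a'(i,s)-a(i,s)\big)=\sum_i\Big(\frac{w_f(i)}{d_i}-\frac{w_f(r)}{d_r}\Big)d_i\big(a'(i,s)-a(i,s)\big)\ge0,$$

since each term on the right is nonnegative by Assumption 1(ii). Multiplying by $n\pi_f(s)$ and summing over $s$ gives $R_f(a')\ge R_f(a)$. Since $a'\le\kappa$, it is an allocation rule. It is a reserve rule with $\rho(s)\in\{r,r+1\}$.

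(b) By (a), $V$ is the maximum of $\min_fR_f(a)$ over all allocation rules, monotone or not. The minimax theorem gives $V=\min_\lambda\max_a\sum_f\lambda_fR_f(a)$. Maximizing profile by profile in (4) gives (7).

Take a minimizer $\lambda$ and an optimal reserve rule $a$. Put

$$W(i,s)=\sum_f\lambda_f\pi_f(s)w_f(i).\tag{9}$$

Since $\sum_f\lambda_fR_f(a)\ge V$, the rule $a$ maximizes $\sum_{i,s}W(i,s)a(i,s)$ over all rules, and in particular over those with $0\le a\le\kappa$. Hence $a=\kappa$ where $W>0$, and $a=0$ where $W<0$.

The ratio $W(i,s)/d_i$ is non-decreasing in $i$, and $W(m,s)>0$. Let $r_0$ be the least $i$ with $W(i,s)\ge0$, and $r_1$ the least with $W(i,s)>0$. By the previous paragraph, moving $\rho(s)$ to the nearest point of $[r_0,r_1]$ does not change $a$. Finally, the expression in (8) equals $\sum_{i\ge r}W(i,s)$, whose maximizers are $r_0,\dots,r_1$. □

For $\mathcal P=\{f,g\}$, consider profiles at which the two virtual valuations of the highest bid have opposite signs. There the sign of (9) is determined by a threshold on $w_g(i)\pi_g(s)/(w_f(i)\pi_f(s))$. When $n=2$, this is the ratio by which KBP's algorithm sorts profiles.

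### 3.4 The solution approach for arbitrary priors

We now drop Assumption 1. Fix $f^0\in\mathcal P$, and let $\Lambda(u)=(\pi_f(u)/\pi_{f^0}(u))_{f\in\mathcal P}$ be the likelihood ratio vector of a list $u$. Let $N$ be the number of values of $\Lambda$ on $T^n$.

**Theorem 2** *For every finite $\mathcal P$, some lottery over at most $km$ score rules, with payments (5), is optimal. Such a lottery and the value $V$ can be computed in time polynomial in $L$ and $N$.*

*Proof* The arrays $(A_f(i))_{f,i}$ of allocation rules form a polytope. By Proposition 2, it is the convex hull of the arrays $A^a$ of the finitely many distinct score rules $a$. Hence $V$ is the value of the program

$$\begin{aligned}\max_{z,\;y\ge0}\quad&z\\ \text{s.t.}\quad& z\le\sum_ay_aR_f(a)&&\forall f,\\ &\sum_ay_a\big(A^a_f(i+1)-A^a_f(i)\big)\ge0&&\forall f,\ i<m,\\ &\sum_ay_a=1.\end{aligned}\tag{10}$$

There are $km+1$ rows. A basic optimal solution has $z=V>0$, so it has at most $km$ positive $y_a$.

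The dual minimizes $v$ over probability vectors $\lambda$ and multipliers $\mu\ge0$, subject to

$$v\ge\sum_{f,i}c_f(i)A^a_f(i)\quad\forall a,\qquad\text{where } c_f(i)=n\lambda_fw_f(i)+\mu_{f,i-1}-\mu_{f,i}$$

and $\mu_{f,0}=\mu_{f,m}=0$. By Proposition 2, the tightest of these constraints is that of $a^c$. To separate, it suffices to compute the array of $a^c$.

The score of a buyer of type $i$ in profile $t$ is $\pi_{f^0}(t)\sum_f\Lambda_f(t)c_f(i)/f_i$. Thus a value $\Lambda^*$ of $\Lambda(t)$ determines the signs and the ranking of the scores of all types. Fix $f$, $i$ and a value $\Lambda^*$ for which type $i$ has positive score. Start from the list $(i)$ and append the $n-1$ rivals one at a time, allowing only types that do not rank above $i$. By dynamic programming, record the $f$-probability of the rival lists leading to each state. A state consists of the current value of $\Lambda$ and the number $j$ of rivals tied with $i$. Each final state $(\Lambda^*,j)$ contributes its probability, divided by $j+1$, to $A_f(i)$. Summing over $\Lambda^*$ gives $A_f(i)$.

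Appending a fixed type acts injectively on likelihood ratio vectors. So lists of any given length up to $n$ have at most $N$ such vectors, and these can be enumerated stage by stage. The computation is therefore polynomial in $L$, $N$ and the bit length of $c$. If $q$ is a common denominator of the priors, then $n!\,q^{n-1}$ is a common denominator of all the arrays $A^a$.

We now use the ellipsoid method (Grötschel et al. 1988, Theorem 6.4.9 and Lemma 6.5.15). It solves a linear program with a finite optimum, given by a separation oracle, in oracle time polynomial in the dimension and the bit lengths of the objective and of a single constraint. It also finds optimal multipliers supported on constraints returned by the oracle. Applied to the dual, it gives polynomially many score rules that support an optimum of (10). We finish by finding a basic optimum on these columns. □

The algorithm is polynomial if $n$ or $m$ is fixed, since $N\le\min\{m^n,(n+1)^m\}$. It is also polynomial for any number of priors of the form $f_i\propto u_i\theta_f^{\,i}$ with a common positive vector $u$. In that case $\Lambda(t)$ depends only on the sum of the bids, so $N\le nm$. Truncated geometric and truncated Poisson families are examples.

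## 4 Approximation schemes for arbitrary priors

In general $N$ is exponential. This section removes the dependence on $N$ at a small cost in revenue, without relaxing (2) or (3). We assume without loss that $1/\varepsilon\ge2$ is an integer, and put $\gamma=\varepsilon/2$.

### 4.1 A penalty formulation

Let $j^+=\min\{j+1,m\}$ and $M=2nm^2$. For an allocation rule $a$, define

$$\Delta(a)=\sup_{f\in\mathcal P,\,j\in T}\big(A_f(j)-A_f(j^+)\big)\ge0,\qquad\Phi(a)=\inf_{f\in\mathcal P}R_f(a)-M\Delta(a).$$

Let $a^0(i,s)=i/(nm)$. This rule offers a uniformly random price to a uniformly random buyer, so $R_f(a^0)\ge0$. For $x\ge0$, write $a_x=(a+xa^0)/(1+x)$.

**Proposition 3** *Let $\mathcal P$ be finite or infinite.*

*(a) We have $\max_a\Phi(a)=V$. If $\Phi(a)\ge V-\gamma$, then $a_\gamma$ is monotone and has guarantee at least $(1-\varepsilon)V$.*

*(b) Let $\mathcal P'$ be a prior set within Hausdorff distance $\delta$ of $\mathcal P$ in the $\ell_1$ norm, and let $\Phi'$ be its penalized objective. Then $|\Phi(a)-\Phi'(a)|\le4n^2m^2\delta$ for all $a$.*

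*Proof* (a) The rule $a_x$ is monotone whenever $x\ge nm\Delta(a)$. Taking $x=nm\Delta(a)$ and using $R_f(a^0)\ge0$ and $V\le m$, we get

$$\inf_fR_f(a)\le(1+x)V\le V+nm^2\Delta(a).$$

Thus $\Phi(a)\le V-nm^2\Delta(a)$, while an optimal monotone rule has $\Phi=V$.

If $\Phi(a)\ge V-\gamma$, it follows that $nm\Delta(a)\le\gamma$, so $a_\gamma$ is monotone. Since $V\ge1$, its guarantee is at least $(V-\gamma)/(1+\gamma)\ge(1-2\gamma)V$.

(b) Suppose $\|f-g\|_1\le\delta$. The two laws of the rival reports are within total variation distance $(n-1)\delta/2$, so $|A_f(i)-A_g(i)|\le(n-1)\delta/2$. Also $\|w_f\|_1\le2m$ and $\|w_f-w_g\|_1\le2m\delta$. Hence $|R_f(a)-R_g(a)|\le n(n+1)m\delta$. Taking infima and suprema,

$$|\Phi(a)-\Phi'(a)|\le n(n+1)m\delta+M(n-1)\delta\le4n^2m^2\delta.\qquad\square$$

### 4.2 A randomized algorithm

Let $E=\mathcal P\times\mathcal P\times T$. For $e=(f,g,j)\in E$, put

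$$\ell_e(a)=R_f(a)+M\big(A_g(j^+)-A_g(j)\big).$$

Then $\Phi=\min_e\ell_e$. Every weighted sum of the $\ell_e$ is an explicit linear function of the $A_f(i)$. Proposition 2 therefore supplies a maximizer without computing any expected allocation.

**Algorithm 1**

1. Set $\eta=\gamma/(8M)$ and $H=\eta^{-2}\lceil\log_2|E|\rceil$. Set $u_e=1$ for all $e\in E$.
2. For $\tau=1,\dots,H$:
   - Put $q_e^\tau=u_e/\sum_{e'}u_{e'}$. Let $a^\tau$ be the score rule that maximizes $\sum_eq^\tau_e\ell_e$.
   - For each $f\in\mathcal P$, draw a fresh list $s^f\in T^{n-1}$ with law $\pi_f$.
   - For each $e=(f,g,j)$, compute
   $$X_e^\tau=n\sum_iw_f(i)a^\tau(i,s^f)+M\big(a^\tau(j^+,s^g)-a^\tau(j,s^g)\big),$$
   and multiply $u_e$ by $1-\eta X_e^\tau/(2M)$.
3. With probability $\gamma/(1+\gamma)$, return $a^0$. Otherwise return $a^\tau$ for a uniformly random $\tau\in\{1,\dots,H\}$.

The seller first collects the bids. She then runs Algorithm 1, which does not read them, and applies the returned rule with payments (5). The order matters: buyers must bid before they learn the outcome of her randomization.

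**Theorem 3** *For every finite $\mathcal P$, this mechanism satisfies (2) and (3) exactly and has guarantee at least $(1-\varepsilon)V$. It uses $O(n^2m^4\varepsilon^{-2}\log(km))$ rounds and runs in expected time polynomial in $L$ and $1/\varepsilon$.*

*Proof* We use the multiplicative weights bound of Arora et al. (2012, Theorem 2.1). For any costs $x_e^\tau\in[-1,1]$ and $\eta\le1/2$, the updates $u_e\leftarrow u_e(1-\eta x_e^\tau)$ give

$$\sum_\tau\sum_{e'}q^\tau_{e'}x^\tau_{e'}\le\sum_\tau x^\tau_e+\eta H+\frac{\ln|E|}{\eta}\qquad\forall e\in E.$$

Here $|X_e^\tau|\le2nm+M\le2M$. Taking $x_e^\tau=X_e^\tau/(2M)$, we find that every run satisfies

$$\frac1H\sum_\tau\sum_{e'}q^\tau_{e'}X^\tau_{e'}\le\frac1H\sum_\tau X^\tau_e+\frac\gamma2\qquad\forall e\in E.\tag{11}$$

Conditional on the earlier rounds, $q^\tau$ and $a^\tau$ are fixed and $X_e^\tau$ has mean $\ell_e(a^\tau)$. If $a^*$ is an optimal monotone rule, the choice of $a^\tau$ gives

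$$\sum_eq_e^\tau\ell_e(a^\tau)\ge\sum_eq_e^\tau\ell_e(a^*)\ge\Phi(a^*)=V.$$

Let $\bar a=\mathbb E\big[H^{-1}\sum_\tau a^\tau\big]$, which is a fixed allocation rule. Taking expectations in (11) gives $\ell_e(\bar a)\ge V-\gamma/2$ for every $e$. Hence

$$\Phi(\bar a)\ge V-\gamma/2.\tag{12}$$

The allocation rule of the mechanism is exactly $\bar a_\gamma$. Since (5) is linear in $a$, its expected payments are those that (5) assigns to $\bar a_\gamma$. Propositions 1 and 3(a) now give feasibility and the guarantee.

Each weight is a product of at most $H$ rationals of polynomial bit length. A score rule is evaluated at a profile by comparing $n$ sums of $k$ products. Rational distributions can be sampled exactly from fair bits in expected polynomial time. This proves the time bound. □

*Remark 1* Under Assumption 1 the scheme can be made dominant strategy truthful, with payments from the winner only. Take $E=\mathcal P$, omit the terms multiplied by $M$ from $\ell_e$ and $X_e^\tau$, keep the same $\eta$ and $H$, and never return $a^0$. In round $\tau$, use the reserve rule $\kappa(i,s)\mathbf 1[W(i,s)>0]$, with $\lambda=q^\tau$ in (9). By (4) and Assumption 1(i), it maximizes $\sum_fq_f^\tau R_f$. The same proof gives a guarantee of at least $V-\gamma/2$.

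### 4.3 Rounding the priors

Put $\delta=\varepsilon/(32n^2m^2)$.

**Theorem 4** *(a) Let $\mathcal P$ be any prior set, possibly infinite. Let $\mathcal P'$ be a finite set of rational priors within $\ell_1$ Hausdorff distance $\delta$ of $\mathcal P$. The mechanism of Theorem 3 for $\mathcal P'$ is feasible for $\mathcal P$ and has guarantee at least $(1-\varepsilon)V$ on $\mathcal P$.*

*(b) For finite $\mathcal P$, a feasible mechanism with guarantee at least $(1-\varepsilon)V$ can be computed deterministically in time $(nm/\varepsilon)^{O(k)}L^{O(1)}$. It is a lottery over $a^0$ and at most $km$ score rules for rounded priors.*

*Proof* Let $\mathcal P'$ be within distance $\delta$ of $\mathcal P$, with optimal value $V'$. Proposition 3 gives $|\Phi-\Phi'|\le\gamma/4$, and hence $|V-V'|\le\gamma/4$. Therefore

$$\Phi'(a)\ge V'-\gamma/2\quad\Longrightarrow\quad\Phi(a)\ge V-\gamma.\tag{13}$$

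Part (a) follows from (12), (13) and Proposition 3(a).

For (b), let $\zeta=\delta/4$, and let $K$ be the least integer with $(1+\zeta)^{-K}\le\zeta/m$. Then $K=O(\zeta^{-1}\log(m/\zeta))$. Round each $f_i$ up to the nearest number $(1+\zeta)^{-j}$ with $j\in\{0,\dots,K\}$. This adds at most $\zeta f_i+\zeta/m$ to $f_i$, so it moves $f$ by at most $2\zeta$. Normalizing moves it by at most another $2\zeta$. The resulting set $\mathcal P'$ is within distance $\delta$ of $\mathcal P$.

Under a rounded prior, the probability of a profile is determined by a sum of $n$ exponents. Hence $\mathcal P'$ has at most $(nK+1)^k$ likelihood ratio vectors. Compute an optimal rule $a$ for $\mathcal P'$ by Theorem 2, and return $a_\gamma$. The claim follows from (13) and Proposition 3(a). □

## 5 Hardness of the exact problem

Call an instance *KBP-regular* if it has two priors, each with a monotone hazard rate and a non-decreasing $w_f$. The numbers $n$ and $m$ are part of the input.

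**Theorem 5** *(a) Computing $V$ on KBP-regular instances is #P-hard under polynomial time Turing reductions.*

*(b) Suppose that for each KBP-regular instance and each $\varepsilon$, some feasible mechanism with guarantee at least $(1-\varepsilon)V$ can be run on any given bids by one randomized algorithm, in expected time polynomial in $L$ and $\log(1/\varepsilon)$. Then $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$. In particular, this conclusion holds if an optimal mechanism can be run in expected time polynomial in $L$.*

The two priors in the proof disagree about whether to sell only when the highest bid equals one particular type. The optimal auction sells at an initial segment of these profiles, ordered by likelihood ratio. We control the length of this segment and use it to count.

*Proof* We reduce from counting perfect matchings in a bipartite graph, which is #P-hard (Valiant 1979). We may assume that a perfect matching exists. Add two disjoint 4-cycles and an isolated edge. The number $Z$ of perfect matchings is now four times the original number. Label the vertices $1,\dots,2n$ and the edges $1,\dots,r$, so that the added isolated edge is $r=\{2n-1,2n\}$.

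**Step 1: ordering the profiles.** Give edge $i=\{u,v\}$ the weight

$$h_i=(n+1)^{i-1}+(n+1)^{r+u-1}+(n+1)^{r+v-1}.$$

Let $D=\{t\in\{1,\dots,r\}^n:\max t=r\}$ and $h(t)=\sum_bh_{t_b}$. In base $n+1$ this sum has no carries. Its lowest $r$ digits are the multiplicities of the edges in $t$, and its next $2n$ digits are the vertex degrees. So $h(t)=h(t')$ exactly when $t'$ is a permutation of $t$. Also, $t$ lists a perfect matching exactly when these $2n$ upper digits all equal $1$.

List $D$ as $t^1,\dots,t^{|D|}$ in non-increasing order of $h$. Every perfect matching contains edge $r$. The perfect matchings therefore occupy $Z$ consecutive blocks of $n!$ positions each. By computing perfect matchings of maximum and minimum weight, we obtain in polynomial time a profile $t^+$ in the first block and a profile $t^-$ in the last.

A *test* of $t\in\{t^+,t^-\}$ at $J\in\{1,\dots,|D|\}$ returns a true statement among "$h(t)\le h(t^J)$" and "$h(t)\ge h(t^J)$". By convention the answer is "$\le$" at $J=0$ and "$\ge$" at $J=|D|+1$. Binary search with $O(n\log r)$ tests finds an index $J(t)$ with answer "$\le$" at $J(t)-1$ and answer "$\ge$" at $J(t)$. If the block of $t$ occupies positions $J_1,\dots,J_2$, then $J_1\le J(t)\le J_2+1$. Consequently

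$$Z-2\le\frac{J(t^-)-J(t^+)}{n!}\le Z.$$

This determines $Z$, which is a multiple of four. It remains to implement the tests.

**Step 2: the priors.** Put

$$m=2r,\qquad C=h_r,\qquad \hat h_i=h_i-\frac1r\sum_{j=1}^rh_j,\qquad \sigma=\frac1{20n^2C^2m^{n+4}}.$$

Since $h_r$ is the unique largest weight, $|\hat h_i|\le C$ and $\hat h_r>0$. For $0\le\theta\le\bar\theta=1/(10m^2)$, define

$$f_i=\frac{1-\sigma\hat h_i}{m},\quad g_i=\frac{1+\sigma\hat h_i}{m}\quad(i\le r),\qquad f_{m-1}=\frac1m-\theta,\quad f_m=\frac1m+\theta.$$

All other masses of $f$ and $g$ equal $1/m$. Let $\mathcal P=\{f,g\}$.

Every mass is within a factor $1\pm1/(10m)$ of $1/m$. So $(1-F(i))/f_i$ differs from $m-i$ by less than $1/2$, and $mw_f(i)$ differs from $2i-m$ by at most $1/10$. The same holds for $g$. Thus the instance is KBP-regular, and both virtual valuations are negative below $r$ and positive above $r$. Both priors give mass $1/2$ to $\{1,\dots,r\}$, so

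$$\nu_f(r)=r-\frac r{1-\sigma\hat h_r}<0<r-\frac r{1+\sigma\hat h_r}=\nu_g(r).\tag{14}$$

For $t\in D$, define the following positive numbers, which do not depend on $\theta$:

$$\alpha(t)=-\nu_f(r)\pi_f(t),\qquad\beta(t)=\nu_g(r)\pi_g(t),\qquad\lambda(t)=\frac{\beta(t)}{\alpha(t)+\beta(t)}.$$

Expanding the products shows that $m^n\pi_g(t)$ and $m^n\pi_f(t)$ differ from $1+\sigma\sum_b\hat h_{t_b}$ and $1-\sigma\sum_b\hat h_{t_b}$, respectively, by at most $(n\sigma C)^2<\sigma/2$. Distinct values of $h$ differ by at least $1$, and profiles with equal $h$ are permutations of each other. Hence $\lambda(t)$ is a strictly increasing function of $h(t)$. A test thus amounts to comparing the known number $\lambda(t)$ with $\lambda_J:=\lambda(t^J)$.

Let $Q_J=\sum_{j\le J}(\alpha(t^j)+\beta(t^j))$ and $\omega=m^{-n}(\nu_g(r)-\nu_f(r))$. Each summand of $Q_J$ is within a factor $1\pm2n\sigma C$ of $\omega$. Using $|D|\le m^n$ and (14), we get

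$$|Q_J-J\omega|\le\frac\omega{10},\qquad|D|\,\omega\le2m\sigma C\le\frac{2^{-n}}{10m^3}.\tag{15}$$

**Step 3: choosing $\theta$.** Let

$$B_f=\sum_{i>r}\nu_f(i)\big(F(i)^n-F(i-1)^n\big),$$

and define $B_g$ likewise. These are the revenues of the second price auction with reserve $r+1$. The two sums agree except in their last two terms. With $y=F(m-1)$ and $y_0=1-2/m$, the last two terms of $B_f$ add up to

$$m(1-y^n)+\Big(m-1-\frac{1-y}{y-y_0}\Big)(y^n-y_0^n)=m(1-y_0^n)-\frac2m\sum_{j=0}^{n-1}y^jy_0^{n-1-j}.$$

Therefore

$$\Gamma(\theta):=B_f-B_g=\frac2m\sum_{j=1}^{n-1}y_0^{n-1-j}\Big[\Big(1-\frac1m\Big)^j-\Big(1-\frac1m-\theta\Big)^j\Big].$$

On $[0,\bar\theta]$ this function is increasing, has derivative at most $n^2$, and starts at $\Gamma(0)=0$. The term $j=1$ and (15) give $\Gamma(\bar\theta)\ge2^{-n}/(10m^3)\ge|D|\omega$.

The rational number $\omega$ has polynomial bit length. Given $J$, bisection therefore finds in polynomial time rationals $\theta_1,\theta_2\in[0,\bar\theta]$ with

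$$\Gamma(\theta_1)/\omega\in[J-0.8,\,J-0.6],\qquad\Gamma(\theta_2)/\omega\in[J-0.4,\,J-0.2].$$

By (15), $\Gamma(\theta_1)$ and $\Gamma(\theta_2)$ are distinct points of $(Q_{J-1},Q_J)$.

**Step 4: the optimum.** Suppose $Q_{J-1}<\Gamma(\theta)<Q_J$. Let $a^*$ sell to a uniformly chosen highest bidder with probability $x(t)$, defined as follows. Put $x(t)=1$ if $\max t>r$, and $x(t)=0$ if $\max t<r$. On $D$, put $x(t)=1$ if $\lambda(t)>\lambda_J$, and $x(t)=0$ if $\lambda(t)<\lambda_J$. On the remaining profiles, choose a common value in $[0,1]$ so that

$$\sum_{t\in D}x(t)\big(\alpha(t)+\beta(t)\big)=\Gamma(\theta).$$

This is possible because $Q_{J-1}<\Gamma(\theta)<Q_J$.

The rule $a^*$ is monotone: $a^*(i,s)$ is zero for $i<r$, at most $\kappa(r,s)$ for $i=r$, and equal to $\kappa(i,s)$ for $i>r$. It also equalizes the two revenues:

$$R_f(a^*)=B_f-\sum_{t\in D}x(t)\alpha(t)=B_g+\sum_{t\in D}x(t)\beta(t)=R_g(a^*).$$

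Write $\lambda_JR_f+(1-\lambda_J)R_g$ in the form (6). At each profile the score increases with the type. It is negative for types below $r$ and positive for types above $r$. At $t\in D$, a buyer of type $r$ has score

$$\psi_J(t)=(1-\lambda_J)\beta(t)-\lambda_J\alpha(t)=\big(\alpha(t)+\beta(t)\big)\big(\lambda(t)-\lambda_J\big).$$

So $a^*$ maximizes this weighted revenue at every profile. The weighted revenue of any feasible mechanism is at least its guarantee, with equality for $a^*$. Hence $a^*$ is optimal, and

$$V=\max_a\big\{\lambda_JR_f(a)+(1-\lambda_J)R_g(a)\big\}=B_g+\lambda_J\Gamma(\theta)+\sum_{t\in D}\psi_J(t)^+.\tag{16}$$

**Step 5: the tests.** In the last expression of (16), only $\Gamma(\theta)$ depends on $\theta$. Two evaluations of $V$ therefore give

$$\lambda_J=\frac{V(\theta_2)-V(\theta_1)}{\Gamma(\theta_2)-\Gamma(\theta_1)}.$$

This implements a test and proves (a).

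For (b), run the assumed algorithm on the instance with parameter $\theta_1$ and bids $t\in\{t^+,t^-\}$, relabeling the buyers at random. Exactly one buyer has type $r$. Answer "$\ge$" if he wins and "$\le$" otherwise.

Let $\xi$ be his winning probability. By Proposition 1 and (16), the weighted revenue of the mechanism's allocation rule falls short of its maximum by at most $\varepsilon V\le\varepsilon m$. By (6), this shortfall is a sum of nonnegative shortfalls, one for each profile. The other buyers at $t$ have negative scores, so

$$\psi_J(t)^+-\xi\,\psi_J(t)\le\varepsilon m.$$

If $\psi_J(t)=0$, both answers are true. Otherwise the answer is false with probability at most $\varepsilon m/|\psi_J(t)|$.

The numbers $\psi_J(t)$ are rationals of polynomial bit length, uniformly in $J$ and $t$. So there is a polynomial $q$ in the size of the graph such that every nonzero $|\psi_J(t)|$ is at least $2^{-q}$. Enlarge $q$ so that $2^q$ is at least ten times the number of tests, and take $\varepsilon=2^{-2q}/m$. With probability at least $9/10$, all tests are then correct and we obtain $Z$. The expected running time is polynomial. Truncating long runs and taking a majority over repetitions gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$. □

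Theorem 5 explains the difficulty that KBP met when projecting onto expected allocations. A polynomial time separation algorithm for the jointly attainable arrays $(A_f,A_g)$ would compute $V$ by the ellipsoid method. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, Border's theorem therefore has no efficiently separable analogue even for two priors.

## 6 Conclusion

We studied the auction of an ambiguity averse seller with any number of buyers and priors on the types $1,\dots,m$. Under Assumption 1, the Vickrey-like form found by KBP persists, and its reserves are posterior monopoly prices. For an arbitrary finite list of priors, the optimum can be approached to within a factor $1-\varepsilon$ in expected time polynomial in the input size and $1/\varepsilon$, with exact incentive compatibility. Exact optimization is #P-hard already for two KBP-regular priors.

Two questions remain open. We do not know whether the deterministic construction can be made polynomial in $k$. For infinite prior sets our scheme needs a finite net, which may be exponentially large in $m$, and it would be useful to know for which sets this can be avoided.
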